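# When Peak Pricing Raises the Peak: Sharp Bounds for Optimal Refrigeration Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peak charge is meant to lower a facility's largest load, and on average it does. We ask how far it can *raise* that load. We study the refrigeration model of Konda et al. with independent heat inputs, differentiable strictly convex temperature penalties, one peak charge and no setup cost. The benchmark is the thermostat that is optimal without the charge. If the thermostat reaches its set point at every step, the charge can multiply the worst-case peak over $T$ steps by the harmonic number $H_T$, and by no more. The largest possible factor for the $L^p$ norm of the peak is $\ln\rho+O(\ln\ln\rho)$, where $\rho=\min\{p,T\}$. In particular, it is bounded independently of the horizon for each finite $p$. This follows from a double-exponential tail inequality with universal constants, which fails for dependent loads. Without the set-point condition, the same bounds hold relative to an explicit nominal load.

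## I. Introduction

Cold storage facilities can move electrical load through time by letting their temperature drift. Utilities reward this with time-of-use (TOU) rates and with *peak pricing*, a charge on the largest load of the billing period. Konda et al. [1] model the resulting scheduling problem as an inventory problem. Under TOU rates alone, a threshold policy is optimal. With a peak charge, the optimal load also depends on the peak incurred so far.

The bill involves only the *expected* peak. Compressors and feeders, however, are sized for rare events. This suggests a question: *can the optimal response to a peak charge produce larger peaks than ignoring the charge, and by how much?*

**Case Study.** A room must be at its set point after three steps, and deviations before then cost very little. One unit of heat is present at the first step. At each later step, another unit arrives with small probability. A thermostat removes each unit at once, so its peak is always $1$. Under a peak charge, it is optimal to spread the outstanding heat over the remaining steps. The peak is then usually about $1/3$. If all three units arrive, the loads are about $1/3$, $5/6$ and $11/6$. With $60$ steps, as in the month simulated in [1], the same construction gives a peak of about $4.68$.

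Work on stochastic control with peak charges has concentrated on the structure and computation of policies [1]–[4], as has work on inventory with capacity decisions [5]. Later inventory models of refrigeration treat convex energy costs and heat retention [6], [7]. To our knowledge, none of this work bounds the tail or the higher moments of the peak of the cost-optimal policy.

The closest quantitative results come from online algorithms. Bar-Noy, Johnson and Liu [8] give an $H_T$-competitive algorithm for peak shaving with a battery, and [9], [10] obtain competitive guarantees for maximum speed and for storage. These papers design an algorithm for adversarial inputs and compare it with a clairvoyant schedule. Here the policy is dictated by the costs, and may precool, defer or idle. The spreading rule in the case study is the Optimal Available rule of [11], whose harmonic growth is familiar. We show that it arises as a limit of optimal policies in the model of [1], and that no optimal policy has a worse worst case.

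Table I summarizes our results under the assumptions of Section II. Proposition 1 gives a pathwise bound, and Example 1 shows that it is tight. Proposition 2 is the main result. It shows that, outside the event of a large nominal load, amplification by a factor $L$ has probability at most $C\exp(-e^L/C)$, whatever the horizon, prices and penalties. Proposition 3 deduces the moment bounds.

| Measure of the peak | Largest ratio of optimal peak to nominal peak |
|---|---|
| Mean | at most $1$ |
| $L^p$ norm | $\ln\rho+O(\ln\ln\rho)$, with $\rho=\min\{p,T\}$ |
| Worst case | $H_T=1+\frac12+\dots+\frac1T$ |

*Table I. The nominal peak equals the thermostat's peak when the thermostat reaches its set point at every step.*

## II. Peak Pricing Model

Following [1], the temperature evolves from a given $x_1$ by
$$x_{t+1}=x_t-u_t+q_t,\qquad t=1,\dots,T.$$
The heat inputs $q_t\ge0$ are independent and integrable, with known laws that may vary with $t$. The load $u_t\ge0$ is chosen after observing $q_1,\dots,q_{t-1}$. Write $y_0=0$, $y_t=\max_{s\le t}u_s$ and $Y=y_T$, and put $y_t=Y$ for $t>T$. The objective is to minimize
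$$\mathbb E\Big[\sum_{t=1}^T\big(a_tu_t+h_t(x_{t+1})\big)+PY\Big],$$
where $a_t\ge0$ and $P>0$. There is no setup cost.

We assume throughout that each $h_t\ge0$ is differentiable, strictly convex, minimal at $0$ and superlinear at $+\infty$. We also assume that $\mathbb E h_t(x+q_t)<\infty$ for all $x$. The asymmetric quadratic penalties of [1] qualify when the heat inputs have finite variance.

For $P=0$, the optimal policy is the *thermostat* $u_t=(x_t-S_t)^+$, with finite set points $S_t$ [1, Prop. 1], [12]. Define the net loads
$$r_1=x_1-S_1,\qquad r_t=S_{t-1}+q_{t-1}-S_t,$$
and the *nominal loads* and *nominal peak*
$$d_t=r_t+\max\{0,-\operatorname{ess\,inf}r_t\},\qquad D=\max_{t\le T}d_t .$$
The thermostat's load never exceeds $d_t$. We call an instance *tracking* if $r_t\ge0$ almost surely for every $t$. This is the classical condition that the set points are always attainable [13]. In a tracking instance, the thermostat's load is exactly $d_t$ and its peak is exactly $D$. Our upper bounds do not require tracking.

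We measure temperature from the set point. Let $\xi_t=x_t-S_t$ and $w_t=\xi_t-u_t$, with $w_0=0$. Up to a constant, the problem becomes
$$\min\ \mathbb E\Big[\sum_tG_t(w_t)+PY\Big],\qquad w_t=w_{t-1}+r_t-u_t, \tag{1}$$
where $G_t(w)=\mathbb Eh_t(w+S_t+q_t)+(a_{t+1}-a_t)w$ and $a_{T+1}=0$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $r_1,\dots,r_t$. With $V_{T+1}(\xi,y)=Py$ and $r_{T+1}=0$, the Bellman equation is
$$F_t(w,y)=G_t(w)+\mathbb EV_{t+1}(w+r_{t+1},y),\qquad V_t(\xi,y)=\min_{u\ge0}F_t(\xi-u,\max\{y,u\}).$$

Let $f_t$ and $v_t$ be the counterparts of $F_t$ and $V_t$ for $P=0$. Then $f_t$ is strictly convex with its minimum at $0$, and $v_t(\xi)=f_t(\min\{\xi,0\})$. The functions $F_t$ and $V_t$ are finite, because the thermostat has finite cost from every state. They are $P$-Lipschitz in $y$. They are also convex and nondecreasing in $y$, and jointly convex, as in the proof of [1, Prop. 3]. Since $F_t\ge f_t$ and $G_t$ is strictly convex, the optimal load exists and is unique.

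From now on, $u_t,w_t,y_t$ and $Y$ refer to the optimal policy unless stated otherwise. The thermostat minimizes $\mathbb E\sum_tG_t(w_t)$ and has peak at most $D$, so
$$\mathbb EY\le\mathbb ED.$$

Finally, let
$$c_0=\min_{c\ge0}\{c+2\,\mathbb E(D-c)^+\}.$$
This is the average of the upper half of the quantiles of $D$ [14]. Hence
$$\mathbb P(D\le c_0)\ge\tfrac12,\qquad c_0\le2^{1/p}\|D\|_p\quad(1\le p\le\infty). \tag{2}$$

## III. Worst-Case Peak Characterizations

We first collect the marginal conditions of the problem. Parts of the next lemma are analogues of the first-order conditions for irreversible investment [15]. Call step $t$ a *record* if $u_t>y_{t-1}$.

**Lemma 1.** *$F_t$ is differentiable in $w$, and jointly differentiable for $y>0$. Put $\lambda_t(w,y)=\partial_wF_t$ and $\Delta_t(w,y)=\partial_yF_t$, using the right derivative at $y=0$. Then:*

- *(a) $\lambda_t-\Delta_t$ is strictly increasing in $w$ and nonincreasing in $y$.*
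- *(b) $f_t'(w)\le\lambda_t(w,y)\le f_t'(w)+P-\Delta_t(w,y)$.*
- *(c) $\Delta_t(w,y)\ge P/2$ if $w\le0$ and $y\ge c_0$.*

*Write $\lambda_t,\Delta_t$ for the values at $(w_t,y_t)$. Put $m_t=\Delta_t-\lambda_t^+$, $m_{T+1}=P$ and $\lambda_{T+1}=0$. Then:*

- *(d) $m_t\ge0$ and $\mathbb E_tm_{t+1}=m_t+\lambda_t^+$. At a record, $m_t=0$ and $\lambda_t=\Delta_t$.*
- *(e) If $w_t\ge0$, then $\lambda_t\ge\mathbb E_t\lambda_{t+1}^+$. If $w_t>0$, then $\lambda_t>0$ and $u_t=y_t$.*

*Proof.* We show by backward induction that $F_t$ has the stated differentiability, that (b) holds, and that $\Delta_t$ is nonincreasing in $w$. The last property says that $F_t$ is submodular, so $\lambda_t$ is nonincreasing in $y$. Together with convexity, this gives (a). All three claims hold for $F_T=f_T+Py$. Assume them for $F_t$, and put
$$U_t(\xi,y)=\min_{0\le\theta\le1}F_t(\xi-\theta y,y),\qquad\text{so that}\qquad V_t(\xi,y)=\min_{y'\ge y}U_t(\xi,y').$$

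Let $\hat w(\xi,y)$ minimize $F_t(\cdot,y)$ on $[\xi-y,\xi]$. It is nondecreasing in $\xi$. It is the left endpoint if $\lambda_t>0$ there, and the right endpoint if $\lambda_t<0$ there.

A convex function that is touched from above by a differentiable function is differentiable at the point of contact. Since $U_t$ is convex, freezing $\theta$ gives
$$\partial_yU_t(\xi,y)=(\Delta_t-\lambda_t^+)(\hat w(\xi,y),y)$$
for $y>0$. Letting $y\downarrow0$ gives the same formula at $y=0$. This expression is nonincreasing in $\xi$, and hence so is $\partial_yV_t=(\partial_yU_t)^+$.

Let $u$ be optimal at $(\xi,y)$, and put $(w,y')=(\xi-u,\max\{y,u\})$. Then $y'$ minimizes $U_t(\xi,\cdot)$ on $[y,\infty)$, and $w=\hat w(\xi,y')$. Freezing $u$ for the first identity, we obtain
$$\partial_\xi V_t(\xi,y)=\lambda_t(w,y'),\qquad\partial_yV_t(\xi,y)=(\Delta_t-\lambda_t^+)(w,y')\ge0. \tag{3}$$
The second quantity vanishes if $y'>y$. Next we claim that
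$$(\partial_\xi V_t)^++v_t'(\xi)\ \le\ \partial_\xi V_t\ \le\ v_t'(\xi)+P-\partial_yV_t. \tag{4}$$

The left inequality is clear if $\partial_\xi V_t\ge0$, because $v_t'\le0$. Otherwise $u=0$, and $\lambda_t(\xi,y)\ge f_t'(\xi)\ge v_t'(\xi)$.

For the right inequality, if $\xi\ge0$, then $v_t'(\xi)=0$ and $\partial_\xi V_t+\partial_yV_t\le\Delta_t(w,y')\le P$. If $\xi<0$, the sum is at most $(\lambda_t+\Delta_t)(w,y')\le f_t'(w)+P\le v_t'(\xi)+P$.

Finite convex expectations may be differentiated under the integral sign. Taking expectations and adding $G_{t-1}'$ therefore completes the induction.

The left side of (4) also gives $\lambda_t\ge f_t'(w_t)+\mathbb E_t\lambda_{t+1}^+$, which proves (e). By (3), $\Delta_t=\mathbb E_tm_{t+1}$, and $m_t=0$ at a record. At a record we have $u_t>0$, so $\lambda_t\ge0$. This proves (d).

For (c), let $c$ attain the minimum defining $c_0$. Running the thermostat from $w\le0$ shows that $F_t(w,c)\le f_t(w)+P\,\mathbb E\max\{c,D\}$. Also, $F_t(w,y)\ge f_t(w)+Py$. For $y>c_0$, convexity now gives
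$$\Delta_t(w,y)\ge P\Big(1-\frac{\mathbb E(D-c)^+}{y-c}\Big)\ge\frac P2 .$$
The case $y=c_0$ follows by right continuity. ∎

Call $(w,u)$ a *record point of step $n$, with price $\ell$,* if $u>c_0$ and $\lambda_n(w,u)=\Delta_n(w,u)=\ell$. By Lemma 1(d), every record above $c_0$ produces a record point. The next lemma compares it with the other states that could have occurred at that step.

**Lemma 2.** *Let $(w,u)$ be a record point of step $n$, with price $\ell$.*

- *(a) $w\ge0$.*
- *(b) Every optimal trajectory with $y_n'\le u$ has $w_n'\le w$.*
- *(c) If $c_0\le y'<u$ and $w'\le w$, then $\Delta_n(w',y')\le2\ell\big(1+\frac{w-w'}{u-y'}\big)$.*

*Proof.* If $w<0$, then Lemma 1(b) gives $2\ell<P$, contradicting Lemma 1(c). This proves (a).

Along an optimal trajectory, $\lambda_n-\Delta_n\le0$. So (b) follows from Lemma 1(a).

For (c), put $\bar w=\max\{w',0\}\le w$. The gradient of a convex function is monotone, so
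$$(\ell-\lambda_n(\bar w,y'))(w-\bar w)+(\ell-\Delta_n(\bar w,y'))(u-y')\ge0 .$$
Since $\lambda_n(\bar w,y')\ge0$, we get $\Delta_n(\bar w,y')\le\ell\big(1+\frac{w-\bar w}{u-y'}\big)$. If $w'<0$, we also use $\Delta_n(w',y')\le P\le2\Delta_n(0,y')$. ∎

**Lemma 3.** *Let $n$ be a record with $y_n>c_0$. If $t<n$ and $w_t>0$, then*
$$\sum_{s=t+1}^n(u_s-y_t)\le\sum_{s=t+1}^nd_s. \tag{5}$$
*If $t\le n$ and $w_s>0$ for all $t\le s<n$, then, with $M=n-t+1$,*
$$y_n\le\frac1M\sum_{s=t}^nu_s+\sum_{i=1}^{M}\Big(\frac1i-\frac1M\Big)d_{n+1-i}. \tag{6}$$

*Proof.* Let $\sigma$ be the first record after $t$, or $T+1$ if there is none. Lemma 1(d), (e) and optional stopping give
$$P\cdot\mathbb P_t(\sigma=T+1)=\mathbb E_tm_\sigma\ge\lambda_t>0 .$$
So the history up to $t$ has a continuation, marked by primes, with $u_s'\le y_t$ and $r_s'\ge\operatorname{ess\,inf}r_s$ for all $s>t$. Lemma 2(b) gives $w_n'\le w_n$. Therefore $\sum(u_s-u_s')\le\sum(r_s-r_s')\le\sum d_s$, with sums over $t<s\le n$. This proves (5).

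For (6), note that $u_s=y_s$ for $t\le s\le n$. Let $A_s$ be the mean of $u_s,\dots,u_n$. For $j=n-s\ge1$, inequality (5) gives
$$A_{s+1}-A_s=\frac{A_{s+1}-y_s}{j+1}\le\frac1{j(j+1)}\sum_{i=1}^jd_{n+1-i}.$$
Sum over $j=1,\dots,M-1$, and use $A_n=y_n$. ∎

**Proposition 1.** *Almost surely,*
$$Y\le\max\Big\{c_0,\ \max_{n\le T}\sum_{i=1}^n\frac{d_{n+1-i}}{i}\Big\}\le\max\{c_0,H_TD\}.$$
*In particular, $\|Y\|_\infty\le H_T\|D\|_\infty$.*

*Proof.* Suppose $Y>c_0$, and let $n$ be the last record. Let $t-1$ be the last index before $n$ with $w_{t-1}\le0$, which exists because $w_0=0$. Since $w_n\ge0$,
$$\sum_{s=t}^nu_s=w_{t-1}-w_n+\sum_{s=t}^nr_s\le\sum_{s=t}^nd_s .$$
Insert this in (6). The last claim follows from (2). ∎

The factor $H_T$ cannot be improved for any horizon, even with quadratic penalties and identically distributed heat.

**Example 1 (Harmonic amplification).** Let $T\ge2$, $P=1$, $a_t=0$ and $\pi=T^{-2}$. Let each $q_t$ be Bernoulli($\pi$), and let $x_1=1-\pi$. Take $h_t(x)=\varepsilon x^2$ for $t<T$ and $h_T(x)=x^2/\varepsilon$.

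Then $S_t=-\pi$, $d_1=1$ and $d_t=q_{t-1}$ for $t\ge2$. The instance is tracking, and $D\equiv1$. Up to a constant, the cost is
$$\mathbb E\Big[\varepsilon\sum_{t<T}w_t^2+w_T^2/\varepsilon+Y\Big].$$
The thermostat makes this equal to $1$. The scenario tree is finite, so the optimal loads stay bounded as $\varepsilon\downarrow0$. Every limit point minimizes $\mathbb EY$ subject to $w_T\equiv0$.

We solve this limiting problem. Put $k_t=T-t+1$. Define a martingale by $\mu_1=1/T$ and
$$\mu_t=\begin{cases}1/k_t&\text{if }d_t=1,\\ (\mu_{t-1}-\pi/k_t)/(1-\pi)&\text{if }d_t=0.\end{cases}$$
By induction, $\mu_t\ge1/T-(t-1)\pi>0$ and $k_t\mu_t\le1$, with equality in the latter exactly when $d_t=1$. Any policy with $w_T\equiv0$ therefore satisfies
$$\mathbb E\Big[\mu_T\sum_td_t\Big]=\mathbb E\Big[\mu_T\sum_tu_t\Big]\le\mathbb E\Big[\mu_T\sum_ty_t\Big]=\mathbb E\sum_tk_t\mu_t(y_t-y_{t-1})\le\mathbb EY. \tag{7}$$

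The policy $u_t=\sum_{s\le t}d_s/k_s$ attains equality. Conversely, equality forces $u_t=y_t$, and allows records only when $d_t=1$. The constraint $w_T=0$ on the continuation with no further heat then forces $u_t=\xi_t/k_t$. So the minimizer is unique.

Hence, as $\varepsilon\downarrow0$, the optimal peak tends to $H_T$ on the event $d_1=\dots=d_T=1$. This event has probability $T^{-2(T-1)}$.

## IV. Tail and Moment Characterizations

In Example 1, amplification by a factor $L$ uses about $e^L$ unlucky steps. We now show that it is this rare in every instance. Proposition 1 does not imply this, since its bound is of order $\ln T$ even for constant heat. We must use the fact that the optimal policy anticipates typical heat.

Below, $C$ denotes a universal constant whose value may change from line to line. We make no attempt to optimize constants or auxiliary exponents.

Until the end of the proof of Proposition 2, we choose units so that $c_0\le1$. Let $\tilde{\mathbb P}=\mathbb P(\,\cdot\mid D\le1)$, with expectation $\tilde{\mathbb E}$. The policy is still the one optimal under $\mathbb P$. Under $\tilde{\mathbb P}$, the $d_s$ are independent and lie in $[0,1]$. Define
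$$\tau_c=\inf\{t:y_t>c\},\qquad\tau=\tau_1,\qquad\gamma_t=\tilde{\mathbb E}_t[Y-y_t],\qquad Z_{t,n}=\sum_{s=t+1}^n(d_s-\tilde{\mathbb E}d_s).$$

**Lemma 4.** *Suppose $D\le1$ and $y_t>1$. Then $y_\tau\le2$, and $y_{t+k}-y_t\le H_k$ for all $k\ge1$. If $n>t$ is a record, then $w_s>0$ for $t\le s<n$, $u_s=y_s$ for $t\le s\le n$, and*
$$\sum_{s=t+1}^n(y_s-y_t)\le(n-t)\gamma_t+Z_{t,n}^++\tfrac12\sqrt{n-t}. \tag{8}$$

*Proof.* Suppose $w_s\le0$ for some $s\ge t$. Then $w_{s+1}\le1-u_{s+1}$. We cannot have $w_{s+1}>0$, since that would force $u_{s+1}=y_{s+1}>1$. Step $s+1$ cannot be a record, since that would give $w_{s+1}<0$, contrary to Lemma 2(a). By induction, there are no records after $s$. This proves the claims about $w_s$ and $u_s$.

Let $n$ be the last record in $(t,t+k]$, if there is one. By (5), the mean load on $(t,n]$ is at most $y_t+1$. By (6), $y_n$ exceeds this mean by at most $H_{n-t}-1$. So $y_{t+k}-y_t\le H_k$.

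If $w_{\tau-1}\le0$, then $w_\tau\ge0$ gives $u_\tau\le1$, which is false. Hence (5) applies at $\tau-1$ and gives $y_\tau\le2$.

For (8), draw a fresh continuation from step $t$ under $\tilde{\mathbb P}$, marked by primes. If $y_n'\le y_n$, then Lemma 2(b) gives $\sum u_s\le\sum u_s'+Z_{t,n}-Z_{t,n}'$, with sums over $t<s\le n$. If $y_n'>y_n$, then $\sum u_s\le(n-t)Y'$. In both cases,
$$\sum_{s=t+1}^ny_s\le(n-t)Y'+Z_{t,n}^++|Z_{t,n}'| .$$
Average over the continuation, using $\tilde{\mathbb E}(Z_{t,n}')^2\le(n-t)/4$. ∎

The next lemma is the central step. It says that once the peak exceeds $1$, it settles at a universal rate. The idea is that a foreseeable late record would have been worth paying for earlier.

**Lemma 5.** *If $y_t>1$, then $\tilde{\mathbb P}$-almost surely $\gamma_t\le C$ and $\tilde{\mathbb E}_t[Y-y_{t+k}]\le Ck^{-1/20}$ for all $k\ge1$.*

*Proof.* Fix the history up to $t$ and an integer $k$ with $t+k<T$. Set
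$$j=\lceil k^{3/4}\rceil\le k,\qquad N=k^{3/5},\qquad\varepsilon=k^{-1/20},\qquad H=H_{4k}.$$
Let $Z^*$ and $Z_*$ be the maxima of $Z_{t,n}$ and $-Z_{t,n}$ over $t\le n\le\min\{t+4k,T\}$. Define
$$\mathcal G=\{D\le1,\ Z^*\le N,\ j(y_{t+j}-y_t)\le N\}.$$

*Step 1: a pair of levels.* Fix $\eta\ge y_t$ and $c\ge\eta+\varepsilon$, and consider the event
$$\mathcal E(\eta,c)=\mathcal G\cap\{\eta-N/k\le y_{t+j}\le\eta\}\cap\{y_{t+k}\le c<y_{t+4k}\}.$$
Put $\bar w_n=w_t+\sum_{s=t+1}^n(\tilde{\mathbb E}r_s-\eta)$. On every trajectory,
$$w_n=\bar w_n+Z_{t,n}+\sum_{s=t+1}^n(\eta-u_s). \tag{9}$$

Let $\mathcal R$ be the set of triples $(n,w,u)$ such that $t+k<n\le\min\{t+4k,T\}$, the pair $(w,u)$ is a record point of step $n$, $u>c$, and $w\le\bar w_n+6N$.

On $\mathcal E(\eta,c)$, take $n=\tau_c$. By Lemma 4, the sum in (9) is at most $4k(N/k)+j(y_{t+j}-y_t)\le5N$. Hence $(n,w_n,u_n)\in\mathcal R$.

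We may thus assume that $\mathcal R$ is nonempty. Let $\ell$ be the infimum of the prices in $\mathcal R$. Lemma 2(c) with $(w',y')=(0,1)$, together with Lemma 1(c), shows that $\ell>0$, because $w$ is bounded and $u-1\ge\varepsilon$ on $\mathcal R$. Choose $(n^*,w^*,u^*)\in\mathcal R$ with price at most $2\ell$.

Stop the submartingale $m$ at $\sigma=\min\{\tau_\eta,n^*\}$. Since $m$ vanishes at records, Lemma 1(d) gives
$$\mathbb E_t[m_{n^*};\,y_{n^*}\le\eta]=\mathbb E_tm_\sigma\ge\sum_{s=t}^{t+j-1}\mathbb E_t[\lambda_s^+;\,y_s\le\eta]. \tag{10}$$

We bound the right side from below. Fix $s\in[t,t+j)$. By Lemma 1(e), $\lambda^+$ is a supermartingale from step $s$ until the first step at which $w<0$, or $y>c$, or the horizon is reached. On $\mathcal E(\eta,c)$ that step is $\tau_c$, by Lemma 4, and $\lambda_{\tau_c}\ge\ell$. Thus $\lambda_s^+\ge\ell\,\mathbb P_s(\mathcal E(\eta,c))$. Since $\mathcal E(\eta,c)\subseteq\{y_s\le\eta\}$, the right side of (10) is at least $j\ell\,\mathbb P_t(\mathcal E(\eta,c))$.

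We now bound the left side from above. Put
$$X=6N+Z_*,\qquad\bar u=\frac1k\sum_{s=t+1}^{t+k}u_s .$$
Neither depends on $\eta$ or $c$. On $\{y_{n^*}\le\eta\}$, Lemma 2(b) and (9) give
$$0\le w^*-w_{n^*}\le X-\sum_{s=t+1}^{n^*}(\eta-u_s),$$
and every term of the sum is nonnegative. Hence $0\le\eta-\bar u\le X/k$ and $w^*-w_{n^*}\le X$. Lemma 2(c) then gives $m_{n^*}\le4\ell(1+X/\varepsilon)\le8\ell X/\varepsilon$.

The unknown price $\ell$ cancels from (10), leaving
$$j\,\mathbb P_t(\mathcal E(\eta,c))\le\frac8\varepsilon\,\mathbb E_t\big[X\,\mathbf 1\{0\le\eta-\bar u\le X/k\}\big]. \tag{11}$$

*Step 2: integration over the levels.* Integrate (11) over $\eta\ge y_t$ and $\eta+\varepsilon\le c\le y_t+H$. The right side integrates to at most $8H\,\mathbb E_tX^2/(\varepsilon k)$.

The variable $Z_*$ is nonincreasing in each $d_s$, and each $d_s$ is stochastically larger under $\mathbb P$ than under $\tilde{\mathbb P}$. By Doob's inequality, $\mathbb E_tZ_*^2\le\tilde{\mathbb E}_tZ_*^2\le4k$. So $\mathbb E_tX^2\le80N^2$.

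On $\mathcal G$, the event $\mathcal E(\eta,c)$ holds whenever $\eta\in[y_{t+j},y_{t+j}+N/k]$ and $c\in[y_{t+k}+2\varepsilon,y_{t+4k})$. These pairs lie in the domain of integration, because $N/k\le\varepsilon$ and $y_{t+4k}\le y_t+H$. Therefore
$$\mathbb E_t\big[(y_{t+4k}-y_{t+k}-2\varepsilon)^+;\,\mathcal G\big]\le\frac{640HN}{j\varepsilon}\le640Hk^{-1/10}.$$

By (2), passing to $\tilde{\mathbb P}$ costs at most a factor $2$. The inequalities of Kolmogorov and Markov give
$$\tilde{\mathbb P}_t(\mathcal G^c)\le k^{-1/5}+(j/N)\,\tilde{\mathbb E}_t[y_{t+j}-y_t].$$
On $\mathcal G^c$ we use $y_{t+4k}-y_{t+k}\le H$. Altogether,
$$\tilde{\mathbb E}_t[y_{t+4k}-y_{t+k}]\le Ck^{-1/20}+\frac{Hj}{N}\,\tilde{\mathbb E}_t[y_{t+j}-y_t]. \tag{12}$$
This also holds, trivially, when $t+k\ge T$.

*Step 3: averaging over the starting step.* Apply (12) at each $t'=t,\dots,t+k-1$. Each window $(t'+k,t'+4k]$ contains $(t+2k,t+4k]$. Moreover,
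$$\sum_{t'}(y_{t'+j}-y_{t'})\le j(y_{t+2k}-y_t)\le jH .$$
Averaging over $t'$ gives
$$\tilde{\mathbb E}_t[y_{t+4k}-y_{t+2k}]\le Ck^{-1/20}+\frac{H^2j^2}{Nk}\le Ck^{-1/20}.$$
Summing this over $k,2k,4k,\dots$ gives $\tilde{\mathbb E}_t[Y-y_{t+2k}]\le Ck^{-1/20}$. Both claims follow from the monotonicity of $y$ and the bound $y_{t+2}-y_t\le H_2$. ∎

Two random variables control the error terms in (8):
$$\Gamma=\sum_{t=\tau}^T\min\{1,\gamma_t\}^{22},\qquad\Xi_t=\max_{t<n\le T}\frac{(Z_{t,n}^+)^3}{(n-t)^2}.$$
We set $\Xi_t=0$ for $t\ge T$, including $t=\infty$.

**Lemma 6.** *On $\{\tau\le T\}$, we have $\tilde{\mathbb E}_\tau e^{\Gamma/C}\le2$. For every stopping time $\sigma\ge\tau$, we also have $\tilde{\mathbb E}_\tau e^{\Xi_\sigma/2}\le C$.*

*Proof.* Let $0<\varepsilon<1$. By Lemma 5, there is an integer $J\le C\varepsilon^{-20}$ such that $\gamma_t\le\tilde{\mathbb E}_t[y_{t+J}-y_t]+\varepsilon/2$ whenever $y_t>1$. If $y_s>1$, it follows that
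$$\tilde{\mathbb E}_s\#\{t\ge s:\gamma_t>\varepsilon\}\le\frac2\varepsilon\,\tilde{\mathbb E}_s\sum_{t\ge s}(y_{t+J}-y_t)\le\frac{2J\gamma_s}{\varepsilon}\le C\varepsilon^{-21}.$$
Integrating against $22\varepsilon^{21}d\varepsilon$ gives $\tilde{\mathbb E}_s\sum_{t\ge s}\min\{1,\gamma_t\}^{22}\le C$.

Now bound $\Gamma^i$ by $i!$ times the sum of its products over $t_1\le\dots\le t_i$, and condition successively from the last index. This gives $\tilde{\mathbb E}_\tau\Gamma^i\le i!\,C^i$, which proves the first claim.

Since $Z_{t,t+k}\le k$, only $k\ge x$ can contribute to the event $\{\Xi_t>x\}$. For $x\ge1$, Hoeffding's inequality gives
$$\tilde{\mathbb P}(\Xi_t>x)\le\sum_{k\ge x}e^{-2x^{2/3}k^{1/3}}\le\sum_{k\ge1}e^{-x-k^{1/3}}\le Ce^{-x}.$$
As $\Xi_t$ is independent of the history up to $t$, the second claim follows. ∎

**Proposition 2.** *There is a universal constant $C$ such that, for every instance of Section II, every positive $\delta\ge c_0$ and every $L\ge1$,*
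$$\mathbb P(Y>L\delta,\ D\le\delta)\le C\exp(-e^L/C)\,\mathbb P(Y>\delta). \tag{13}$$
*In particular, if $D$ is bounded, then $\mathbb P(Y>L\|D\|_\infty)\le C\exp(-e^L/C)$.*

*Proof.* Rescale so that $\delta=1$, and work under $\tilde{\mathbb P}$ on $\{\tau\le T\}$. Let $C_1$ be the bound on $\gamma_t$ from Lemma 5. Put $B=2(C_1+4)$ and
$$\Lambda=1+\Gamma+\Xi_\tau+\int_B^{B+1}\Xi_{\tau_c}\,dc .$$
Lemma 6 and the inequalities of Jensen and Hölder give $\tilde{\mathbb E}_\tau e^{\Lambda/C}\le C$. By Markov's inequality, it therefore suffices to prove the pathwise bound
$$Y\le\ln\Lambda+C. \tag{14}$$

We may assume $Y>B+2$. Let $n$ be the last record. If $n-\tau\le\Lambda$, then $Y\le2+H_{n-\tau}\le3+\ln\Lambda$, and we are done. So assume $n-\tau>\Lambda$.

For $B\le c<Y$, define
$$\nu(c)=n-\tau_c+1,\qquad\Phi(c)=\sum_{s\le n}(y_s-c)^+ .$$
The function $\Phi$ is piecewise linear, with $\Phi'=-\nu$ almost everywhere. Applying (5) at $t=\tau_c-1\ge\tau$ gives
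$$\Phi(c)\le\nu(c). \tag{15}$$

By (8) at $t=\tau$, the mean of $y_s$ over $(\tau,n]$ is at most $2+C_1+1+\frac12\le B/2$. Hence $\nu(c)\le(n-\tau)/2$, and so
$$\tau_c-\tau\ge\nu(c)+1. \tag{16}$$

Call $c\in[B,B+1]$ *good* if $\Xi_{\tau_c}\le2\Lambda$. The good levels have measure at least $1/2$. Put $\beta=1/23$. We claim that at each good level,
$$\Phi\le7\nu\,(\Lambda/\nu)^\beta. \tag{17}$$

If $\nu\le\Lambda$, this follows from (15). Otherwise put $\varepsilon=(\Lambda/\nu)^\beta<1$. At most $\Gamma\varepsilon^{-22}\le\varepsilon\nu$ steps $t\ge\tau$ have $\gamma_t>\varepsilon$. By (16), there is therefore a step $t\in[\tau,\tau_c)$ with $\gamma_t\le\varepsilon$ and $\tau_c-t\le\varepsilon\nu+1$. For this step,
$$y_t\le c,\qquad n-t\le2\nu,\qquad Z_{t,n}\le\varepsilon\nu+1+(2\Lambda)^{1/3}\nu^{2/3}.$$
Inequality (8) now gives
$$\Phi\le2\varepsilon\nu+\varepsilon\nu+1+(2\Lambda)^{1/3}\nu^{2/3}+\tfrac12\sqrt{2\nu}\le7\varepsilon\nu .$$
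The last step uses $1\le\sqrt\nu\le\varepsilon\nu$ and $(\Lambda/\nu)^{1/3}\le\varepsilon$. This proves (17).

Combining (15) and (17) gives $\Phi\le7\nu(\Lambda/\Phi)^\beta$. So at almost every good level,
$$(\Phi^{-\beta})'=\beta\nu\,\Phi^{-\beta-1}\ge\frac{\beta}{7\Lambda^\beta}.$$
Since $\Phi^{-\beta}$ is positive and increasing, integration yields $\Phi(B+1)\le(14/\beta)^{1/\beta}\Lambda$.

Finally, (15) says that $(\ln\Phi)'\le-1$. Thus
$$1\le\Phi(Y-1)\le e^{-(Y-B-2)}\,\Phi(B+1),$$
which proves (14). ∎

For $0<\alpha\le1/3$, Proposition 2 shows that in a bounded tracking instance, a plant rated at $\ln\ln(1/\alpha)+C$ times the thermostat's worst-case peak suffices with probability at least $1-\alpha$.

The double-exponential rate is sharp. Example 1 with $T=\lceil e^L\rceil$ and small $\varepsilon$ has $\mathbb P(Y>L\|D\|_\infty)\ge\exp(-CLe^L)$.

We now turn to moments. Inequality (13) is a good-$\lambda$ inequality in the sense of Burkholder and Gundy [16], and we integrate it by their method. Let $\kappa(p,T)$ be the supremum of $\|Y\|_p/\|D\|_p$ over all instances of Section II with horizon at most $T$ and $0<\|D\|_p<\infty$.

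**Proposition 3.** *We have $\kappa(1,T)\le1$ and, for $T\ge2$, $\kappa(\infty,T)=H_T$. Uniformly as $\rho=\min\{p,T\}\to\infty$,*
$$\kappa(p,T)=\ln\rho+O(\ln\ln\rho).$$
*The same statements hold if the supremum is restricted to tracking instances, in which $D$ is the thermostat's peak.*

*Proof.* The first two claims were proved in Sections II and III. Proposition 1 and (2) give $\kappa(p,T)\le H_T+2$. This is the required upper bound when $T\le p$. It also shows that $\mathbb EY^p$ is finite.

Suppose $p<T$, and put $\psi(L)=C\exp(-e^L/C)$. For $\delta\ge c_0$, inequality (13) gives
$$\mathbb P(Y>L\delta)\le\mathbb P(D>\delta)+\psi(L)\,\mathbb P(Y>\delta).$$
Integrate against $p\delta^{p-1}d\delta$, bounding the probability by $1$ for $\delta<c_0$. Using (2), we obtain
$$L^{-p}\,\mathbb EY^p\le c_0^p+\mathbb ED^p+\psi(L)\,\mathbb EY^p\le3\,\mathbb ED^p+\psi(L)\,\mathbb EY^p .$$
For large $p$, the choice $L=\ln p+\ln\ln p$ makes $\psi(L)\le L^{-p}/2$. Hence $\kappa(p,T)\le6^{1/p}(\ln p+\ln\ln p)$.

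For the lower bound, use Example 1 with horizon $n=\lfloor\rho/\ln^2\rho\rfloor$, and let $\varepsilon\downarrow0$. This instance is tracking, and it gives
$$\kappa(p,T)\ge H_n\,n^{-2n/p}\ge\Big(1-\frac2{\ln\rho}\Big)\ln n=\ln\rho-O(\ln\ln\rho).\qquad∎$$

**Remark.** Proposition 2 fails if the net loads in (1) may be dependent. Keep the costs of Example 1, but let the loads form a single heat wave. That is, $r_1=1$; given $r_{t-1}=1$, we have $r_t=1$ with probability $\theta_t\in(0,k_t/k_{t-1})$ and $r_t=0$ otherwise; and after the first zero, all loads are zero.

Put $\mu_t=1/k_t$ during the wave. At the first zero, put $\mu_t=(1/k_{t-1}-\theta_t/k_t)/(1-\theta_t)$, and keep it constant afterwards. This is a positive martingale with $k_t\mu_t\le1$, with equality exactly when $r_t=1$. So (7) identifies the same limiting policy.

The peak now approaches $H_T$ with probability $\prod_{t\ge2}\theta_t$, which can be arbitrarily close to $1/T$, while $D\equiv1$. The tail can therefore be as heavy as exponential.

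## V. Conclusion

In the model of Section II, a peak charge keeps the mean peak below the nominal one, but it can move load into rare and much larger spikes. Relative to the nominal peak, the worst case can grow by exactly the factor $H_T$. Independence of the heat inputs makes such growth doubly exponentially unlikely. As a result, the $L^p$ norm can grow by at most about $\ln p$, for any horizon and any prices, and this is sharp to leading order.

Our lower bounds use a penalty that tightens at the last step, and we do not know whether unbounded amplification can occur with time-invariant data. The exact value of $\kappa(2,T)$ also remains open, as do the effects of setup costs and of several overlapping peak charges.
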